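# Empirical Risk Minimization under Random Censorship without Tuning Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider least squares prediction of a duration when the training labels are right censored at times that depend on the covariates. The usual methods first estimate the conditional law of the censoring time or of the duration. Ausset, Clémençon and Portier (2019) left open how this step should be tuned. We show that no tuning is needed. Order the sample along a short path through the covariates, let each censored individual pass its weight to the next one who outlasts it, and take leave-one-out differences. The resulting pseudo-responses satisfy an exact double robustness identity, and their noise is dominated in convex order by i.i.d. noise. Least squares on them has excess risk $O(n^{-1/2}+n^{-s/d})$ over VC type classes, and the square of this rate over finite-dimensional convex classes, up to logarithms in boundary cases. This holds for every design, simultaneously for all intrinsic dimensions $d$ and smoothness levels $s\le2$, and it is minimax optimal over designs. An averaged version is semiparametrically efficient when $s>d/2$. Finally, the same way of passing weights is universally consistent when the censoring hazard depends on an arbitrary time-varying history.

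## 1. Introduction

In distribution-free regression, one observes independent copies of a pair $(X,Y)$ and searches a class $\mathcal F$ for a function with small risk
$$R(f)=\mathbb E[(Y-f(X))^2].$$
For bounded $Y$ and a bounded class of VC type, empirical risk minimization succeeds at rate $n^{-1/2}$. It needs no assumption on the law of $X$, and once $\mathcal F$ is chosen there is nothing to tune.

Now let $Y$ be a duration, of which one sees only $\tilde Y=\min(Y,C)$ and $\delta=\mathbb I\{Y\le C\}$. Ausset, Clémençon and Portier (2019) reweight the uncensored observations by a kernel estimate, with bandwidth $h$, of the law of $C$ given $X\in\mathbb R^d$. With two derivatives in $x$ and a smooth density bounded below, their excess risk bound has order
$$n^{-1/2}+\frac{|\log h|}{nh^d}+h^2 .\tag{1}$$
The best $h$ gives $n^{-1/2}+(\log n/n)^{2/(d+2)}$. They leave two questions open. The first is how to select such hyperparameters, given that the empirical loss changes with them and so cannot serve for cross-validation. The second is how to proceed when $Y$ and $C$ are dependent given $X$. They also report that their best predictions came from only five nearest neighbours, far fewer than their theory allows.

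We answer the first question by removing the parameter. A good risk estimate does not require accurate nuisance estimates. Independent and nearly unbiased ones suffice, and a few neighbours provide them if the data decide how many. Our construction uses only a metric on the covariates. It gives the following results.

- A pseudo-response is exactly unbiased if the neighbours on one side share its censoring law, or if those on the other side share its duration law. In general its bias is a product of two discrepancies (Propositions 1 and 2).
- Least squares on the pseudo-responses adapts to smoothness and dimension, at rates that are optimal over designs (Theorems 4 and 5). Under the smoothness behind (1), the rate is $n^{-1/2}+n^{-2/d}\log n$ and no density is needed. This is polynomially better than (1), at any bandwidth, for all $d\ge3$.
- A fixed averaging rule gives semiparametric efficiency (Theorem 6).
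- For the second question, nonnegative weights of the same kind make risk minimization consistent under censoring driven by any observed history, with no smoothness and no uniform positivity (Theorem 7).

Section 2 presents the framework and the construction. Section 3 states the risk bounds, and Section 4 treats time-varying histories. Section 5 concludes. Proofs are in the Appendix.

## 2. Background – Preliminaries

For a function of time, $\|u\|_V$ is the sum of its supremum norm and its total variation. For a signed measure, $\|\Delta\|_{TV}$ is its total variation and $\|\Delta\|_K=\sup_I|\Delta(I)|$, where $I$ ranges over intervals. For a measure on pairs $(y,\delta)$, the supremum is over the sets $I\times\{0\}$ and $I\times\{1\}$. The symbol $\lesssim$ hides constants that depend only on the parameters in the assumptions. Function classes are assumed pointwise measurable.

### 2.1 The Statistical Framework

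The covariate takes values in a metric space $(\mathcal X,\rho)$. Until Section 4 we fix a time horizon, rescale it to $1$, and replace $Y$ and $C$ by their minima with $1$. Then $\tilde Y=1$ implies $\delta=1$, and we call such an individual a *survivor*.

Let $F_x$ and $G_x$ be the laws of $Y$ and $C$ given $X=x$, and let $f^\star(x)=\mathbb E[Y\mid X=x]$. Write $P_{F,G}$ for the law of $O=(\tilde Y,\delta)$ when $Y\sim F$ and $C\sim G$ are independent, and put $P_x=P_{F_x,G_x}$.

**Assumption 1.** $Y$ and $C$ are independent given $X$. For some $b\in(0,1)$, $P_x\{\tilde Y=1\}\ge b$ for all $x\in\mathcal X$.

Atoms and ties are allowed, and no regularity in time is assumed.

**Excess risk.** We mostly work conditionally on an arbitrary design $x_1,\dots,x_n$. Put $\langle f,g\rangle_n=n^{-1}\sum_if(x_i)g(x_i)$, and use the same notation for vectors. The conditional and unconditional excess risks are
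$$\mathcal E_n(f)=\|f-f^\star\|_n^2-\inf_{g\in\mathcal F}\|g-f^\star\|_n^2,\qquad \mathcal E(f)=R(f)-\inf_{g\in\mathcal F}R(g).$$

**Augmented weighting.** Define
$$w_x(t)=1/G_x([t,1])\quad(t\le1),\qquad \mu_x(t)=\mathbb E[Y\mid Y>t,X=x]\quad(t<1).$$
Let $u$ be left-continuous and $v$ right-continuous, both of bounded variation, with $du([0,t))=u(t)-u(0)$. For $o=(y,\delta)$ set
$$\psi(o;u,v)=\{\delta y+(1-\delta)v(y)\}\,u(y)-\int_{[0,y)}v\,du .\tag{2}$$
The variable $\psi_i=\psi(O_i;w_{x_i},\mu_{x_i})$ is the augmented inverse probability weighted response (Robins and Rotnitzky, 1992; Rubin and van der Laan, 2007). It has mean $f^\star(x_i)$, but computing it requires both unknown laws.

**Related work.** Kaplan–Meier weights were studied by Stute (1993), and their kernel versions by Lopez (2011). Sandqvist (2024) analyses regression on (2) with fitted nuisance functions, under assumptions on their convergence rates. Ying (2023) explains why the resulting integral remainder is hard to control in continuous time.

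Passing weight to the right goes back to Efron (1967), and to Malani (1995) in the presence of markers. Hsu et al. (2006) impute from a chosen number of nearest neighbours at risk. Leave-one-out pseudo-observations are due to Andersen et al. (2003), and the link between records and hazards to Shorrock (1972). The benefit of estimating two nuisance functions from separate samples was shown by Newey and Robins (2018). Without censoring, methods free of smoothing parameters include differencing along a path (Yatchew, 1997) and matching (Abadie and Imbens, 2006; Portier et al., 2024; Holzmann and Meister, 2024). What is new here is that one ordering of a censored sample yields independent, locally unbiased estimates of both entire functions $w_x$ and $\mu_x$.

### 2.2 Preliminary Results

**Ordering.** Build a minimum spanning tree of the design and walk around it depth first. List each vertex of even depth at its first visit, and each vertex of odd depth at its last visit. This is the classical path of Sekanina (1960). Relabel the sample in this order. For $i\le0$ and $i>n$, add artificial survivors with $Y_i=C_i=1$.

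**Records.** Each individual $i$ emits a particle. If $\delta_i=1$, it is absorbed on the spot. Otherwise it moves to the right, carrying the *level* $\tilde Y_i$. A particle of level $t$ passes over every $j$ with $\tilde Y_j\le t$. At the first $j$ with $\tilde Y_j>t$, it is absorbed if $\delta_j=1$, and otherwise it continues with level $\tilde Y_j$.

Let $Y_i^\circ$ be the duration of the individual who absorbs the particle of $i$. Thus $Y_i^\circ$ is the first uncensored record in the sequence $\tilde Y_i,\tilde Y_{i+1},\dots$

**Pseudo-responses.** Let $T=\sum_{j=1}^nY_j^\circ$. Let $T^{(i)}$ be the same total after individual $i$ is deleted, with the order unchanged. Define
$$\hat Y_i=T-T^{(i)},\qquad \hat f\in\arg\min_{f\in\mathcal F}\frac1n\sum_{i=1}^n(\hat Y_i-f(x_i))^2 .\tag{3}$$
We call this criterion the *record risk*. For simplicity we assume that its minimum is attained. Particles never pass a survivor, so once the path is known the $\hat Y_i$ take $O(n)$ expected operations to compute.

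To analyse (3), let $M_i(t)$ be one plus the number of particles that reach $i$ from the left with level less than $t$. Let $V_i(t)$ be the duration of the individual who would absorb a particle leaving $i$ with level $t<1$. Both functions are nondecreasing. Deleting $i$ removes its own particle and redirects exactly those arriving with level less than $\tilde Y_i$. Hence
$$\hat Y_i=Y_i^\circ+\int_{[0,\tilde Y_i)}\{Y_i^\circ-V_i(t)\}\,dM_i(t)=\psi(O_i;M_i,V_i).\tag{4}$$
The three arguments on the right are independent, since $M_i$ uses only individuals to the left of $i$ and $V_i$ only individuals to its right.

Propositions 1 and 2 hold for any independent sequence $(O_j)_{j\in\mathbb Z}$ with laws $P_j=P_{F_j,G_j}$ and $P_j\{\tilde Y=1\}\ge b$. We write $w_j,\mu_j$ for the corresponding functions.

**Proposition 1 (Exact double robustness).** *If $G_j=G_i$ for all $j<i$, then $\mathbb EM_i=w_i$, whatever the duration laws. If $F_j=F_i$ for all $j>i$, then $\mathbb EV_i=\mu_i$, whatever the censoring laws. In either case $\mathbb E\hat Y_i=\mathbb EY_i$.*

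## 3. Generalization Bounds for Record Risk Minimizers

We treat the bias and the noise of the pseudo-responses separately. For two signed measures, define
$$[\Delta,\Delta']=\inf\sum_{p,q}\min\big\{\|\Delta_p\|_K\|\Delta'_q\|_{TV},\ \|\Delta_p\|_{TV}\|\Delta'_q\|_K\big\},$$
where the infimum is over finite decompositions $\Delta=\sum_p\Delta_p$ and $\Delta'=\sum_q\Delta'_q$.

**Proposition 2 (Bias).** *Fix $i$. For $j<i$, let $\Delta_j$ be either $P_j-P_{F_j,G_i}$ or $P_j-P_i$. For $j>i$, let $\Delta_j$ be either $P_j-P_{F_i,G_j}$ or $P_j-P_i$. Then*
$$|\mathbb E\hat Y_i-\mathbb EY_i|\lesssim\sum_{k,l\ge1}(1-b)^{k+l}\,[\Delta_{i-k},\Delta_{i+l}].$$

In particular, the bias caused by the artificial survivors decays exponentially with the distance to the ends of the path.

Let $\zeta_1,\dots,\zeta_n$ be i.i.d. copies of $12\sigma\Gamma^4$. Here $\sigma$ is a random sign and $\Gamma$, independent of $\sigma$, is the maximum of two independent geometric variables on $\{1,2,\dots\}$ with parameter $b$. All moments of $\zeta_1$ are finite.

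**Proposition 3 (Noise).** *Under Assumption 1, for every design and every convex $\Phi:\mathbb R^n\to\mathbb R$,*
$$\mathbb E\,\Phi(\hat Y-\mathbb E\hat Y)\le\mathbb E\,\Phi(\zeta).$$

The procedure uses none of the parameters in the next two assumptions.

**Assumption 2.** For some $d>0$ and $L\ge2$, and every $\varepsilon\le1$, the space $\mathcal X$ is covered by at most $L\varepsilon^{-d}$ balls of radius $\varepsilon$.

**Assumption 3.** For some $s\in(0,2]$, one of the following holds.

(a) $s=\alpha+\beta$ with $\alpha,\beta\in[0,1]$, and
$$\|F_x-F_{x'}\|\le L\rho(x,x')^\alpha,\qquad\|G_x-G_{x'}\|\le L\rho(x,x')^\beta,$$
where one of the two norms is $\|\cdot\|_K$ and the other is $\|\cdot\|_{TV}$.

(b) $\mathcal X\subset\mathbb R^d$ has the Euclidean metric, the laws $P_x$ extend to the $1/L$-neighbourhood of $\mathcal X$, and for $x\in\mathcal X$ and $|\theta|\le1/L$,
$$\|P_{x+\theta}-P_x\|_K\le L|\theta|^{\min(s,1)},\qquad\|P_{x+\theta}-2P_{x+\theta/2}+P_x\|_K\le L|\theta|^s .$$

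In (a), a zero exponent places no restriction on the corresponding law. Case (b) holds when the conditional subsurvival functions are $s$-Hölder in $x$, uniformly in time. For $s=2$, this is what the smoothness assumption of Ausset et al. gives on a region where the density is bounded below.

Let $\omega(r)=\min(r,1)^s$. In case (b) with $s=2$, use instead $\omega(r)=r^2\log(e/r)$ for $r\le1$ and $\omega(r)=1$ for $r>1$. Put
$$B_n^2=\frac1n\sum_{j=1}^n\omega(j^{-1/d})^2 .$$
Then $B_n^2\lesssim n^{-1}+\omega(n^{-1/d})^2$, with an extra factor $\log n$ if $2s=d$.

**Theorem 4.** *Suppose that Assumptions 1–3 hold.*

*(i) Let $\mathcal F$ be a VC type class of $[0,1]$-valued functions, that is, with $L_2(Q)$ covering numbers polynomial in $1/\varepsilon$ uniformly in $Q$. For every design,*
$$\mathbb E\,\mathcal E_n(\hat f)\lesssim n^{-1/2}+\omega(n^{-1/d}).$$
*The same bound holds for $\mathbb E\,\mathcal E(\hat f)$ when the covariates are i.i.d. with any law.*

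*(ii) Let the restriction of $\mathcal F$ to the design be closed and convex, and let $f^\circ$ be the projection of $f^\star$ on it. Then*
$$\mathbb E\,\mathcal E_n(\hat f)\le\mathbb E\sup_{f\in\mathcal F}\Big\{4\langle\zeta,f-f^\circ\rangle_n-\tfrac12\|f-f^\circ\|_n^2\Big\}+O(B_n^2).$$
*If $\mathcal F$ lies in a linear space of dimension $p$, the right side is $O(p/n+B_n^2)$.*

The first term in (ii) is an offset complexity (Liang et al., 2015), the quantity used to bound least squares with uncensored responses and i.i.d. noise.

The arguments apply unchanged if absorbed durations are passed through a monotone function with values in $[0,1]$, and hence, by linearity, through any function of bounded variation. This covers survival probabilities. It also gives (i) for the restricted loss $(Y-f(X))^2\,\mathbb I\{Y<1\}$, which is of the kind used by Ausset et al.

**Theorem 5 (Optimality).** *Let $\mathcal X=[0,1]^d$ and $b\le1/8$, and fix either case of Assumption 3 with its parameters. For each $n$ there is a design on which every $\mathcal F$-valued rule $\tilde f$ satisfies*
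$$\sup\mathbb E\,\mathcal E_n(\tilde f)\gtrsim\begin{cases}n^{-1/2}+n^{-s/d}&\text{if $\mathcal F$ consists of the constants $0$ and $1$,}\\ n^{-1}+n^{-2s/d}&\text{if $\mathcal F$ consists of all constants in $[0,1]$.}\end{cases}$$
*The supremum is over the laws satisfying Assumptions 1 and 3.*

So, apart from the logarithms noted above, knowing $s$, $d$, $L$ and $b$ would improve the worst-case risk by at most a constant factor.

**Efficiency.** Let $\hat Y_i^{(q)}$ be the pseudo-response (4) computed along the subsequence $(O_{i+qk})_{k\in\mathbb Z}$. Put
$$\bar Y_i=\frac1J\sum_{q=1}^J\hat Y_i^{(q)},\qquad J=\lceil\log n\rceil .$$

**Theorem 6.** *Suppose that Assumptions 1–3 hold with $s>d/2$, and with $\alpha,\beta>0$ in case (a). Then*
$$\mathbb E\Big[\Big(\frac1{\sqrt n}\sum_{i=1}^ng_i(\bar Y_i-\psi_i)\Big)^2\Big]\longrightarrow0,$$
*uniformly over these laws, over designs, and over $g\in[-1,1]^n$.*

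For i.i.d. covariates and bounded $g$, the statistic $n^{-1}\sum_ig(X_i)\bar Y_i$ is therefore asymptotically linear. Its influence function is $g(X_i)\psi_i-\mathbb E[g(X)Y]$, the efficient one of Robins and Rotnitzky (1992). Efficiency carries over to least squares coefficients on finitely many bounded, linearly independent features. In particular, the asymptotic variance is no larger than with the *true* inverse probability weights.

The threshold $d/2$ cannot be lowered in case (a), even for i.i.d. covariates. Missing data correspond to $C\in\{0,1\}$, and there the rate $n^{-1/2}$ is unattainable when $\alpha+\beta<d/2$ (Robins et al., 2009).

## 4. Beyond Conditional Independence

We now drop Assumptions 1–3 and the horizon. Let $Z$, in a standard Borel space, be the complete record of an individual, including a finite duration $Y$. Let $X_t$ be the history at time $t$. It is a jointly measurable function of $(t,Z)$ with values in a separable metric space, and it measurably determines $(X_u)_{u\le t}$ and $\mathbb I\{Y>t\}$. For example, $X_t$ may contain the whole past of a disease marker. We observe the history up to $\min(Y,C)$, and we observe $Z$ for uncensored individuals.

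**Assumption 4 (Censoring at random).** Given $Z$, the time $C$ has hazard rate $\lambda(t,X_t)$ for some measurable $\lambda$, and $\int_0^\infty\lambda(t,X_t)\,dt<\infty$ almost surely.

By convention $\lambda$ vanishes for $t\ge Y$, so $C=\infty$ for the uncensored. Finiteness of the integral says only that almost every record has a positive chance of being seen in full.

Give each of $n$ i.i.d. individuals weight one. At each censoring time $t$, take the risk set $\mathcal R_t=\{j:Y_j>t,\ C_j\ge t\}$. Order its histories $X_{j,t}$ as in Section 2.2, and close the path into a cyclic permutation $\sigma_t$. The censored individual $i$ gives all its weight to $\sigma_t(i)$. If $i$ is alone in the risk set, its weight is dropped. Let $W_1,\dots,W_n$ be the final weights. They are nonnegative integers and vanish for censored individuals.

**Theorem 7 (Universal consistency).** *Under Assumption 4, for every uniformly bounded class $\mathcal H$ that is Glivenko–Cantelli for the law of $Z$,*
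$$\mathbb E\sup_{\varphi\in\mathcal H}\Big|\frac1n\sum_{i=1}^nW_i\varphi(Z_i)-\mathbb E\varphi(Z)\Big|\longrightarrow0 .$$

Thus, if a bounded class of losses obeys the uniform law of large numbers without censoring, minimizing the $W$-weighted risk is consistent under censoring. The proof relies on $\sigma_t$ being a permutation. Nearest neighbour maps lack this property, and nearest neighbour rules can be inconsistent in infinite dimension (Cérou and Guyader, 2006).

## 5. Conclusion

Censored regression can be reduced to ordinary least squares by a transformation with no hyperparameter, at rates that are optimal over designs. Some limits should be noted. The method does not exploit smoothness beyond $s=2$. Theorem 5 concerns the worst design, and does not exclude faster rates for random designs with a regular density when $s<d/2$. For time-varying histories we prove consistency only, and an analogue of Proposition 2 remains open. We have not assessed numerical performance.

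## Appendix A. Auxiliary Lemmas

**Lemma 8.** *If a finite set is covered by $N$ balls of radius $\varepsilon$, then the path of Section 2.2 has at most $2(N-1)$ steps longer than $6\varepsilon$.*

*Proof.* The graph joining points at distance at most $2\varepsilon$ has at most $N$ components. By Kruskal's algorithm, the tree has at most $N-1$ edges longer than $2\varepsilon$.

After a listed vertex of even depth, the next one is a child, grandchild, sibling or parent. After one of odd depth, it is a sibling, a sibling's child, the grandparent or a child of the grandparent. So consecutive listed vertices are at most three steps apart on the walk. The walk uses each edge twice, which gives the claim. ∎

**Lemma 9.** *Let $\xi_1,\xi_2,\dots$ be i.i.d. in a separable metric space, and let $g$ be bounded and measurable. Let $\mathcal R$ be any random subset of $\{1,\dots,n\}$, and let $\sigma$ be the cycle obtained by closing the path through $(\xi_j)_{j\in\mathcal R}$. Then $\mathbb E\sum_{j\in\mathcal R}|g(\xi_{\sigma(j)})-g(\xi_j)|=o(n)$.*

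*Proof.* Choose a bounded Lipschitz $\tilde g$ with $\mathbb E|g-\tilde g|(\xi_1)\le\eta$. Since $\sigma$ is a permutation, replacing $g$ by $\tilde g$ changes the expectation by at most $2\eta n$.

Finitely many $\varepsilon$-balls carry mass at least $1-\varepsilon$, so the sample has expected covering number at most $O(1)+\varepsilon n$. By Lemma 8, the expectation for $\tilde g$ is at most $O(1)+\varepsilon n(6\,\mathrm{Lip}(\tilde g)+4\|\tilde g\|_\infty)$. Divide by $n$ and let $n\to\infty$, then $\varepsilon\to0$, then $\eta\to0$. ∎

## Appendix B. Preliminary Results

For $o=(y,\delta)$, define the linear maps
$$(\mathsf A_ou)(t)=\mathbb I\{y<t\}\{u(t)-\delta u(y)\},$$
$$(\mathsf B_ov)(t)=\mathbb I\{y\le t\}v(t)+\mathbb I\{y>t\}(1-\delta)v(y).$$
The rules for the particles give
$$M_{j+1}=1+\mathsf A_{O_j}M_j,\qquad V_{j-1}(t)=\delta_j\tilde Y_j\,\mathbb I\{\tilde Y_j>t\}+(\mathsf B_{O_j}V_j)(t).\tag{5}$$
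Put $A_j=\mathbb E\mathsf A_{O_j}$, $B_j=\mathbb E\mathsf B_{O_j}$, $u_j=\mathbb EM_j$ and $v_j=\mathbb EV_j$. The functions $u_j$ and $v_j$ are nondecreasing, with $u_j(0)=1$ and $0\le v_j\le1$. Also $u_j\le1/b$, because $M_j(1)$ is at most the distance from $j$ to the nearest survivor on its left.

**Lemma 10.** *In each of the norms $\|\cdot\|_\infty$ and $\|\cdot\|_V$, a product of $k$ operators $B_j$ has norm at most $2(1-b)^k$. The same holds for the $A_j$, acting on functions with $u(0)=0$.*

*Proof.* By induction, a product of maps $\mathsf A_o$ sends such a $u$ to
$$t\mapsto\mathbb I\{t>t_2\}\{u(t)-u(t_1)\}$$
for some $t_1\le t_2$. Likewise, a product of maps $\mathsf B_o$ sends $v$ to zero or to
$$t\mapsto\mathbb I\{t\ge t_1\}\,v(\max(t,t_2))$$
for some $t_1,t_2$. Each of these maps has norm at most $2$ in both norms.

The product vanishes if any of the observations is a survivor. Among $k$ independent observations, there is no survivor with probability at most $(1-b)^k$. Take expectations. ∎

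Let $D_o(u,v)=(1-\delta)v(y)u(y)-\int_{[0,y)}v\,du$, so that $\psi(o;u,v)=\delta y\,u(y)+D_o(u,v)$. For $y>0$, integration by parts gives
$$\int_{[0,y)}v\,du=u(y)v(y-)-u(0)v(0)-\int_{(0,y)}u\,dv .$$
Therefore
$$|D_o(u,v)|\lesssim\min\{\|u\|_V\|v\|_\infty,\ \|u\|_\infty\|v\|_V\}.\tag{6}$$

Fix $i$, and write $w=w_i$ and $\mu=\mu_i$. The residuals of the recursions (5) at $w$ and $\mu$ are
$$a_o(t)=1-\mathbb I\{y\ge t\}w(t)-\delta\,\mathbb I\{y<t\}w(y),$$
$$a'_o(t)=\mathbb I\{y>t\}\{\delta y+(1-\delta)\mu(y)-\mu(t)\}.$$
For a signed measure $\Delta$, put $a(\Delta)=\int a_o\,\Delta(do)$, and define $a'(\Delta)$ likewise. The functions $w$ and $\mu$ are monotone and bounded. So both kernels have uniformly bounded $V$-norm in $y$ for fixed $(t,\delta)$, and in $t$ for fixed $o$. It follows that
$$\|a(\Delta)\|_\infty+\|a'(\Delta)\|_\infty\lesssim\|\Delta\|_K,\qquad\|a(\Delta)\|_V+\|a'(\Delta)\|_V\lesssim\|\Delta\|_{TV}.\tag{7}$$

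**Lemma 11.** *For all $F$ and $G$, $a(P_{F,G_i})=0$ and $a'(P_{F_i,G})=0$. Moreover, if $u(0)=1$, then*
$$\mathbb E\psi(O_i;u,v)-\mathbb EY_i=\mathbb ED_{O_i}(u-w,v-\mu).\tag{8}$$

*Proof.* We have $a_O(t)=1-\mathbb I\{C\ge\min(t,Y)\}\,w(\min(t,Y))$. When $C\sim G_i$, this has mean zero given $Y$. When $Y\sim F_i$, the mean of $a'_O(t)$ given $C$ is $\mathbb I\{C>t\}\,\mathbb E[\mathbb I\{Y>t\}(Y-\mu(t))]=0$.

Next, $\psi(o;u,\mu)=\delta y+(1-\delta)\mu(y)+\int a'_o\,du$. Hence $\mathbb E\psi(O_i;u,\mu)=\mathbb EY_i$.

Finally, $G_i((t,1])\,dw(t)=w(t)\,G_i(dt)$ on $[0,1)$. So the two terms of $D_{O_i}(w,v)$ both have mean $\int v(t)w(t)F_i((t,1])\,G_i(dt)$, and they cancel. Since $\mathbb E[\delta_i\tilde Y_iw(\tilde Y_i)]=\mathbb EY_i$, we get $\mathbb E\psi(O_i;w,v)=\mathbb EY_i$ for all $v$. Now (8) follows from
$$\psi(o;u,v)-\psi(o;w,v)-\psi(o;u,\mu)+\psi(o;w,\mu)=D_o(u-w,v-\mu).\qquad∎$$

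## Appendix C. Proof of Propositions 1 and 2

The observation $O_j$ is independent of $M_j$ and $V_j$. Taking expectations in (5) gives
$$u_{j+1}-w=a(P_j)+A_j(u_j-w),\qquad v_{j-1}-\mu=a'(P_j)+B_j(v_j-\mu).$$
Iterate these identities. By Lemma 10 the remainders tend to zero in $V$-norm, so
$$u_i-w=\sum_{k\ge1}A_{i-1}\cdots A_{i-k+1}\,a(P_{i-k}),\qquad v_i-\mu=\sum_{l\ge1}B_{i+1}\cdots B_{i+l-1}\,a'(P_{i+l}).\tag{9}$$
By (4), independence and (8),
$$\mathbb E\hat Y_i-\mathbb EY_i=\mathbb ED_{O_i}(u_i-w,v_i-\mu).\tag{10}$$
Under either hypothesis of Proposition 1, the corresponding series in (9) vanishes by Lemma 11. This proves Proposition 1.

In general, Lemma 11 lets us replace each $P_j$ in (9) by $\Delta_j$. Insert both series in (10). The term with indices $(k,l)$ is a bilinear form in $(\Delta_{i-k},\Delta_{i+l})$. Since $a_o(0)=0$, Lemma 10 applies. With (6) and (7), it bounds this form at any pair $(\Delta,\Delta')$ by a constant times
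$$(1-b)^{k+l}\min\{\|\Delta\|_K\|\Delta'\|_{TV},\ \|\Delta\|_{TV}\|\Delta'\|_K\}.$$
Summing over the pieces of any two decompositions proves Proposition 2. ∎

## Appendix D. Proof of Proposition 3

Let $H_i$ be the least $k$ such that both $\{i-k,\dots,i-1\}$ and $\{i+1,\dots,i+k\}$ contain a survivor. Then $H_i$ is stochastically dominated by $\Gamma$. By (4), the variable
$$U_{i,k}=\hat Y_i\,\mathbb I\{H_i=k\}$$
depends only on $O_{i-k},\dots,O_{i+k}$, and $|U_{i,k}|\le k\,\mathbb I\{H_i=k\}$.

For $0\le r\le2k$, let $U^{k,r}$ be the vector with coordinates $U_{i,k}\,\mathbb I\{i\equiv r\bmod(2k+1)\}$. Its coordinates are independent, and $\hat Y=\sum_{k,r}U^{k,r}$. The numbers $\pi_{k,r}=1/\{k(k+1)(2k+1)\}$ sum to one. Jensen's inequality and symmetrization with independent signs $\sigma_i$ give
$$\mathbb E\Phi(\hat Y-\mathbb E\hat Y)\le\sum_{k,r}\pi_{k,r}\,\mathbb E\Phi\big((2\sigma_iU^{k,r}_i/\pi_{k,r})_{i\le n}\big).$$
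Now $2|U_i^{k,r}|/\pi_{k,r}\le12k^4\,\mathbb I\{H_i=k\}$, which is stochastically dominated by $12\Gamma^4$. The function $t\mapsto\mathbb E\Phi(\sigma_1t_1,\dots,\sigma_nt_n)$ is convex and even in each coordinate, so it is nondecreasing in each $|t_i|$. Hence every expectation on the right is at most $\mathbb E\Phi(\zeta)$. ∎

## Appendix E. Proof of Theorem 4

**Step 1: the interaction.** Let $j<i<j'$, and suppose that $x_j$ and $x_{j'}$ lie within distance $r$ of $x=x_i$. We claim that, with a suitable choice in Proposition 2,
$$[\Delta_j,\Delta_{j'}]\lesssim\omega(r).\tag{11}$$
The left side is always at most $4$, so we may assume $0<r\le1/L$.

In case (a), take the first choices. For fixed $Y$, the event $\{\tilde Y\in I,\ \delta=0\}$ confines $C$ to an interval, and so does the event $\{\tilde Y\in I,\ \delta=1\}$. The same holds with $Y$ and $C$ exchanged. So, in both norms,
$$\|P_{F,G}-P_{F,G'}\|\le\|G-G'\|,\qquad\|P_{F,G}-P_{F',G}\|\le\|F-F'\|.$$
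The trivial decompositions then give (11).

In case (b), take the second choices. Let $\theta=x_j-x$ and $m=\lfloor\log_2(1/(Lr))\rfloor$, and put $Q_p=2^{-p}(P_{x+2^p\theta}-P_x)$ for $0\le p\le m$. Then
$$\Delta_j=\sum_{p<m}(Q_p-Q_{p+1})+Q_m .$$
The piece with index $p$ has total variation $O(2^{-p})$ and $K$-norm $O(2^{-p}(2^pr)^s)$. For $p<m$, this is the assumption on second differences. For $p=m$, it holds because $2^mr\ge1/(2L)$. Decomposing $\Delta_{j'}$ in the same way gives
$$[\Delta_j,\Delta_{j'}]\lesssim r^s\sum_{p,q\le m}2^{-p-q+s\min(p,q)}\lesssim r^s\sum_{p\le m}2^{(s-2)p}\lesssim\omega(r).$$

**Step 2: summation along the path.** Put $r_j=\min\{1,\rho(x_j,x_{j+1})\}$ for $0<j<n$. Put $r_0=r_n=1$, and $r_j=0$ for all other $j$. By Lemma 8 and Assumption 2,
$$\text{the $j$-th largest of these numbers is }O(j^{-1/d}).\tag{12}$$

For later use we treat $\hat Y^{(q)}$ for any $q\ge1$. The function $\omega$ is nondecreasing, and $\omega(mr)\le m^2\omega(r)$ for $m\ge1$. So (11) gives
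$$[\Delta_{i-qk},\Delta_{i+ql}]\lesssim q^2(k+l)^2\sum_{j=i-qk}^{i+ql-1}\omega(r_j).$$
This remains true when an index is artificial, since the sum then contains $\omega(1)=1$. Proposition 2, Minkowski's inequality and (12) yield, for $p=1,2$,
$$\sum_{i=1}^n|\mathbb E\hat Y_i^{(q)}-f^\star(x_i)|^p\lesssim q^{3p}\sum_{j=1}^n\omega(j^{-1/d})^p .\tag{13}$$

**Step 3: the risk.** Write $\hat Y=f^\star+e+\epsilon$, where $e$ is the bias and $\epsilon$ is centred. By the definition of $\hat f$, for every $f\in\mathcal F$,
$$\|\hat f-f^\star\|_n^2-\|f-f^\star\|_n^2\le2\langle e+\epsilon,\hat f-f\rangle_n.\tag{14}$$

For (i), inequality (13) with $p=q=1$ gives $\sup_f|\langle e,f\rangle_n|\lesssim n^{-1/2}+\omega(n^{-1/d})$. Proposition 3 gives
$$\mathbb E\sup_f|\langle\epsilon,f\rangle_n|\le\mathbb E\sup_f|\langle\zeta,f\rangle_n|\lesssim n^{-1/2}\,\mathbb E\|\zeta\|_n\lesssim n^{-1/2}.$$
The middle step is Dudley's entropy bound, applied conditionally on the $|\zeta_i|$, with $Q$ giving $x_i$ mass proportional to $\zeta_i^2$. For i.i.d. covariates, passing from $\mathcal E_n$ to $\mathcal E$ costs twice the supremum of the empirical process indexed by the bounded VC type class $\{(f-f^\star)^2\}$. Its mean is $O(n^{-1/2})$.

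For (ii), convexity gives $\mathcal E_n(\hat f)\ge\|\hat f-f^\circ\|_n^2$. Together with (14), this implies
$$\mathcal E_n(\hat f)\le4\langle e+\epsilon,\hat f-f^\circ\rangle_n-\|\hat f-f^\circ\|_n^2\le8\|e\|_n^2+\sup_f\Big\{4\langle\epsilon,f-f^\circ\rangle_n-\tfrac12\|f-f^\circ\|_n^2\Big\}.$$
Apply (13) with $p=2$ to the first term. Apply Proposition 3 to the second, which is convex in $\epsilon$. In a linear space of dimension $p$, the resulting supremum is at most $8$ times the squared norm of the projection of $\zeta$. Its mean is at most $8\,\mathbb E[\zeta_1^2]\,p/n$. ∎

## Appendix F. Proof of Theorem 5

We hide a perturbation at each design point, as Wang et al. (2008) do for variance estimation. Take $n$ points of a grid of mesh $h=1/\lceil n^{1/d}\rceil$. Let $\chi$ be smooth with $0\le\chi\le1=\chi(0)$, supported in the ball of radius $1/2$. Put $S(x)=\sum_i\sigma_i\chi((x-x_i)/h)$, with independent random signs $\sigma_i$.

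Let $\vartheta=n^{-1}\sum_if^\star(x_i)$. Suppose that $|\vartheta-1/2|\ge\gamma$ and that $\tilde f$ falls on the wrong side of $1/2$. Its excess risk is then at least $2\gamma$ in the first class and $\gamma^2$ in the second. It therefore suffices to find two hypotheses on opposite sides of $1/2$ that no test separates with small error. Below, $c$ is a small constant.

**The parametric term.** Take $C=1$ and $Y\in\{1/4,1\}$ with $\mathbb P\{Y=1\}=1/3\pm cn^{-1/2}$. Le Cam's two-point bound applies with $\gamma\asymp n^{-1/2}$. From now on we may assume that $h^s$ exceeds a large multiple of $n^{-1/2}$.

**Case (a).** Take $Y\in\{1/4,1\}$ and $C\in\{0,1\}$, with
$$p(x)=\mathbb P\{Y=1\mid x\}=\tfrac13-\tfrac23c^2h^s+ch^\alpha S(x),\qquad\pi(x)=\mathbb P\{C=1\mid x\}=\tfrac34+ch^\beta S(x).$$
Assumptions 1 and 3(a) hold for small $c$. The observed law is affine in $(\pi,\pi p)$. After averaging over the signs, the sample therefore has exactly the same law as under the constants $\pi=3/4$ and $p=1/3+2c^2h^s/3$.

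For these constants, $\vartheta=1/2+c^2h^s/2$. Under the mixture, $\vartheta$ has mean $1/2-c^2h^s/2$ and variance at most $1/n$. So it is at most $1/2-c^2h^s/4$ with probability at least $3/4$. This gives $\gamma\asymp h^s$.

**Case (b).** Let $\eta=ch^s$ and $N=\lfloor1/(8\eta)\rfloor$. Take $N$ successive windows of four time slots each, followed by one final slot. Define two observed laws.

- Under $P_+$, an individual entering a window fails at its first slot with probability $\eta$, and is censored at its second slot with probability $\eta$.
- Under $P_-$, the third and fourth slots are used instead.

Under both, an individual reaching the final slot becomes a survivor with probability $\varkappa$ and fails there otherwise. Let $P_0=(P_++P_-)/2$. Every mixture of $P_+$ and $P_-$ has the form $P_{F,G}$, with $F$ and $G$ determined by the discrete hazards.

Across one window, the survival function of $Y$ is multiplied by $p_1=1-\eta$ under $P_\pm$. Under $P_0$ it is multiplied by
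$$p_0=\frac{(1-\eta/2)(1-3\eta/2)}{1-\eta}=p_1-\frac{\eta^2}{4(1-\eta)} .$$
We have $p_0^N\ge(1-2\eta)^N\ge3/4$. Choose $\varkappa=1/(p_0^N+p_1^N)$. Survivors then have probability at least $3/8$. Moreover $\mathbb P\{Y=1\}$ equals $1/2+2\gamma$ under $P_\pm$ and $1/2-2\gamma$ under $P_0$, where $\gamma\asymp N\eta^2\asymp h^s$. Place all the slots in $(0,\gamma)$. Then $\mathbb EY\ge1/2+\gamma$ under $P_\pm$, and $\mathbb EY\le1/2-\gamma$ under $P_0$.

Set $P_x=P_0+S(x)(P_+-P_0)$. Since $\|P_+-P_0\|_K\le\eta$, Assumption 3(b) holds for small $c$. After averaging over the signs, the sample has exactly the law $P_0^{\otimes n}$, as it does under the constant model $P_x=P_0$. ∎

## Appendix G. Proof of Theorem 6

We use the Hoeffding decomposition, in the independent variables $O_j$, of $S_q=\sum_ig_i(\hat Y_i^{(q)}-\psi_i)$. We must show that $J^{-1}\sum_{q\le J}S_q$ has second moment $o(n)$.

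**Order zero.** By (13), $|\mathbb ES_q|\lesssim J^3\sum_{j\le n}\omega(j^{-1/d})$. This is $o(\sqrt n)$ because $s>d/2$.

**Order one.** Fix $q$, and define $u_i,v_i$ along the progression $i+q\mathbb Z$. For $1\le i\le n$ put $\eta_i=\|u_i-w_i\|_\infty+\|v_i-\mu_i\|_\infty$. By (9), Lemma 10, (7) and Minkowski's inequality,
$$\sum_i\eta_i^2\lesssim q^2\sum_j\|P_{j+1}-P_j\|_K^2\lesssim J^2n^{1-c}$$
for some $c>0$. The last step uses (12) and $\|P_{j+1}-P_j\|_K\lesssim r_j^{s'}$, where $s'$ is $\min(\alpha,\beta)$ in case (a) and $\min(s,1)$ in case (b).

By (4) and (6), $\mathbb E[\hat Y_i^{(q)}\mid O_i]=\psi(O_i;u_i,v_i)$ differs from $\psi_i$ by $O(\eta_i)$.

Now let $j=i-qk$ with $k\ge1$, and put $u_i'=\mathbb E[M_i\mid O_j]$. By (5), $u_i'-u_i$ is the image, under $k-1$ of the operators $A$, of a function that vanishes at $0$ and has bounded $V$-norm. So $\|u_i'-u_i\|_V\lesssim(1-b)^k$. By (8) and (6),
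$$\big|\mathbb E[\hat Y_i^{(q)}\mid O_j]-\mathbb E\hat Y_i^{(q)}\big|=\Big|\int D_o(u_i'-u_i,v_i-\mu_i)\,P_i(do)\Big|\lesssim(1-b)^k\eta_i .$$
The same argument with the operators $B$ treats $j=i+qk$.

The first-order component of $S_q$ in $O_j$ is therefore bounded by a constant times $\sum_{k\in\mathbb Z}(1-b)^{|k|}\eta_{j+qk}$, where $\eta_i=0$ at artificial indices. The total first-order variance is $O(\sum_i\eta_i^2)=o(n)$, uniformly in $q\le J$.

**Higher orders.** Write $\hat Y_i^{(q)}=\sum_kU^{(q)}_{i,k}$ as in Appendix D. Each $U^{(q)}_{i,k}$ is independent of all but $4k$ of the others with the same $q$ and $k$. Hence
$$\operatorname{Var}\Big(\sum_ig_iU^{(q)}_{i,k}\Big)\lesssim nk^3(1-b)^k .$$
So the terms with $k>m$ have total variance at most $n\tau_m$, where $\tau_m\to0$. The terms with $k\le m$ have total variance $O(n)$. Let $T_q$ be the part of order at least two of this truncated sum.

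Every component of $T_q$ involves two indices at distance $ql$, for some $1\le l\le2m$. Thus $T_q$ and $T_{q'}$ are orthogonal unless $ql=q'l'$ for some $1\le l,l'\le2m$. For each $q$, at most $4m^2$ values of $q'$ have this property.

The part of order at least two of $J^{-1}\sum_qS_q$ therefore has variance $O(nm^2/J+n\tau_m)$. Divide by $n$, and let $n\to\infty$ and then $m\to\infty$. ∎

## Appendix H. Proof of Theorem 7

**Step 1: truncation.** Fix $\kappa>0$. Write $\lambda=\lambda'+\lambda''$ with $\lambda'=\lambda\,\mathbb I\{\lambda\le\kappa,\ t\le\kappa\}$. Call a censoring *regular* if it occurs where $\lambda'>0$. Modify the algorithm so that weight is dropped at every other censoring. The risk sets and permutations are unchanged, so the new final weights satisfy $W_i'\le W_i$.

Let $m_i(t)$ be the weight of $i$ at time $t$ in the modified algorithm. Let $\bar m_i(t)=\sup_{u\le t}m_i(u)$ and $Q(t)=\sum_i\bar m_i(t)^2$. A regular censoring of $i$ increases $Q$ by at most $\bar m_i^2+2\bar m_i\bar m_{\sigma_t(i)}$. Since $\sigma_t$ is a permutation, these amounts sum over $\mathcal R_t$ to at most $3Q$. Regular censorings occur at rate at most $\kappa$ per individual, and only up to time $\kappa$. Gronwall's inequality gives
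$$\mathbb EQ(\infty)\le ne^{3\kappa^2}.\tag{15}$$

**Step 2: a single function.** Let $0\le\varphi\le1$, and put
$$\varphi_t(Z)=\varphi(Z)\exp\Big(-\int_t^\infty\lambda''(u,X_u)\,du\Big),\qquad U(t)=\sum_im_i(t)\varphi_t(Z_i).$$
Condition on all the $Z_i$. The derivative of $U$ between jumps cancels the compensator of the irregular jumps. Therefore
$$\sum_iW_i'\varphi(Z_i)-\sum_i\varphi_0(Z_i)=N+\int_0^\kappa I_t\,dt,$$
where
$$I_t=\sum_{i\in\mathcal R_t}m_i(t-)\,\lambda'(t,X_{i,t})\big\{\varphi_t(Z_{\sigma_t(i)})\,\mathbb I\{|\mathcal R_t|>1\}-\varphi_t(Z_i)\big\}.$$
Here $N$ is the terminal value of a martingale whose squared jumps sum to at most $Q(\infty)$. By (15), $\mathbb E|N|=O(\sqrt n)$.

Fix $t\le\kappa$. If $|\mathcal R_t|\le1$, then $|I_t|\le\kappa Q(\infty)^{1/2}$. Otherwise, condition instead on $(X_{i,t},\min(C_i,t))_{i\le n}$. These variables determine $\mathcal R_t$, $\sigma_t$ and the $m_i(t-)$. By Assumption 4, the law of $\min(C,t)$ given $Z$ depends only on $X_t$. So the $\varphi_t(Z_i)$ are conditionally independent with means $g_t(X_{i,t})$, where $g_t(x)=\mathbb E[\varphi_t(Z)\mid X_t=x]$.

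Replacing them by their means changes $I_t$ by a variable with second moment at most $4\kappa^2\,\mathbb EQ(\infty)$. By the Cauchy–Schwarz inequality, what remains is at most
$$\kappa\,Q(\infty)^{1/2}\Big(\sum_{i\in\mathcal R_t}|g_t(X_{\sigma_t(i),t})-g_t(X_{i,t})|\Big)^{1/2}.$$
By (15) and Lemma 9, this has mean $o(n)$. Thus $\mathbb E|I_t|=o(n)$ for each $t$. Since $|I_t|\le\kappa n$, dominated convergence and the law of large numbers give
$$\frac1n\sum_iW_i'\varphi(Z_i)\longrightarrow\mathbb E[\varphi(Z)e^{-\Lambda''}]\quad\text{in }L^1,\qquad\Lambda''=\int_0^\infty\lambda''(t,X_t)\,dt.\tag{16}$$
By linearity, (16) holds for every bounded $\varphi$.

**Step 3: uniformity.** We may assume $|\varphi|\le1$ on $\mathcal H$. Applying a continuous function to members of finitely many bounded Glivenko–Cantelli classes gives a Glivenko–Cantelli class (van der Vaart and Wellner, 2000). So $\{(\varphi-\varphi')^2:\varphi,\varphi'\in\mathcal H\}$ is one. It follows that $\mathcal H$ has a finite $\varepsilon$-net in $L^2$, and that empirical $L^2$ distances converge uniformly to population distances. Moreover,
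$$\Big|\frac1n\sum_iW_i'(\varphi-\varphi')(Z_i)\Big|\le\Big(\frac{Q(\infty)}n\Big)^{1/2}\Big(\frac1n\sum_i(\varphi-\varphi')^2(Z_i)\Big)^{1/2}.$$
By (15), and on letting $\varepsilon\to0$, the convergence (16) is uniform over $\mathcal H$.

Finally, $\sum_iW_i\le n$. So (16) with $\varphi=1$ gives
$$\limsup_n\ \mathbb E\,\frac1n\sum_i(W_i-W_i')\le1-\mathbb Ee^{-\Lambda''}.$$
The upper limit of the expectation in Theorem 7 is therefore at most $2(1-\mathbb Ee^{-\Lambda''})$. By Assumption 4, $\Lambda''\to0$ almost surely as $\kappa\to\infty$. ∎
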